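\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}

\title{\bf A Dimension-Counting Proof of Consistency for the Cyclic-Shift Sparse Kronecker Tensor Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the consistency bound of Huang, Chen and Zhang for the cyclic-shift logistic sparse Kronecker product decomposition (SKPD) estimator. The logits are quadratic in the $k$ model parameters, so the $k$-th powers of all the noise terms lie in one vector space of dimension less than $8^k$. The Cauchy--Schwarz inequality in this space controls them simultaneously, and a Taylor expansion finishes the proof. No net, chaining or random matrix bound is used, and the constants are explicit. The original theorem is printed as a two-sided estimate. We prove the upper estimate and show by example that the lower one fails. When the likelihood is averaged rather than summed, we need two conditions on the true parameter, and we show that neither can be dropped.
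\end{abstract}

\section{Introduction}
\label{sec:intro}

A brain scan has far more voxels than a clinical study has subjects, so a classifier built on such scans needs a structured coefficient tensor. The SKPD model of \citep{wu} uses a short sum of Kronecker products. Huang, Chen and Zhang \citep{hcz} adapt it to binary responses and add a cyclically shifted second view of each image. With $R$ terms per view, factors with $p$ and $d$ entries, $q$ further covariates and a penalty $\cR$, their Theorem~1 states that
\begin{equation}
\label{eq:claim}
\|\hat\bC-\bC^*\|_F+\|\hat\gamma-\gamma^*\|_2\ \asymp\
r_n:=\sqrt{\frac{R(p+d)\log p+q}{n}}+\sqrt{\frac{\cR(\bC^*,\gamma^*)}{n}}
\end{equation}
with probability at least $1-c_1e^{-c_2n}-c_3e^{-c_4k}$, where $k=2R(p+d)+q$.

The main work in a result of this kind is to control the noise uniformly over a nonconvex model. The standard tool for low-rank matrices is a covering argument combined with the restricted isometry property (RIP) \citep{cp}. Bounds that hold for every design have been obtained from more elaborate covering estimates \citep{law}, and \citep{zk} bounds the covering numbers of general polynomial images. The closest result to the noise bound used here is \citep[Lemma~A.1]{ucb}, which treats Gaussian suprema over normalized polynomial images by Warren's theorem on sign patterns and chaining.

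We replace these tools by a count of monomials. Raising a function to a high power and bounding its maximum through the dimension of a space of polynomials is an idea that we take from Barvinok \citep{barvinok}; see \citep{dm} for a related moment method for random tensors. Here the inner product is taken over the labels. This yields a bound relative to the prediction error, for every design, and the ranks, supports and shift never have to be examined. The remaining steps are standard in penalized estimation \citep{bvdg}.

Two qualifications concern the statement. First, the proof and the full list of assumptions in \citep{hcz} are in a supplement that was not available to us. We therefore state all our hypotheses and cannot certify that they coincide with that list. Second, \eqref{eq:claim} does not follow literally from the conditions displayed in \citep{hcz}. Its lower estimate fails, and for the averaged likelihood its upper estimate needs restrictions on the true parameter. What we prove is the upper estimate, which is the consistency assertion, at the stated rate and probability.

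Section~\ref{sec:setup} fixes the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the supplementary material below, where Section~\ref{sec:mainproof} contains the whole proof of the main theorem.

\section{Methodology}
\label{sec:setup}

\subsection{Model Setup}

We observe tensors $\bX_i\in\mathbb{R}^{p_1d_1\times p_2d_2\times p_3d_3}$, covariates $\bz_i\in\mathbb{R}^q$ and labels $y_i\in\{0,1\}$ for $i=1,\dots,n$. For $v=1,2$ and $r=1,\dots,R$, the factors are $\bA_{v,r}\in\mathbb{R}^{p_1\times p_2\times p_3}$ and $\bB_{v,r}\in\mathbb{R}^{d_1\times d_2\times d_3}$. Put $p=p_1p_2p_3\ge2$ and $d=d_1d_2d_3$. The factors and $\gamma\in\mathbb{R}^q$ together form a vector $\theta\in\mathbb{R}^k$.

Let $S$ be the cyclic shift of the voxels and let $\bC_v=\sum_r\bA_{v,r}\otimes\bB_{v,r}$. In the original coordinates, the combined coefficient tensor is $\bC(\theta)=\bC_1+S^{-1}\bC_2$. The logits are
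\[
\eta_i(\theta)=\langle\bX_i,\bC_1\rangle+\langle S\bX_i,\bC_2\rangle+\langle\bz_i,\gamma\rangle
=\langle\bX_i,\bC(\theta)\rangle+\langle\bz_i,\gamma\rangle .
\]
Each is a polynomial of degree at most two in $\theta$. Given the design, the labels are independent with means $\sigma(\eta_i(\theta^*))$, where $\sigma(t)=1/(1+e^{-t})$. Probabilities are conditional on the design unless the design is said to be random. With $\bC^*=\bC(\theta^*)$, define
\[
\err(\theta)=\bigl(\|\bC(\theta)-\bC^*\|_F^2+\|\gamma-\gamma^*\|_2^2\bigr)^{1/2},
\qquad u(\theta)=\eta(\theta)-\eta(\theta^*).
\]
On $\mathbb{R}^n$ we write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, and $\|\cdot\|_n$ for the corresponding norm.

\subsection{Penalized Likelihood}

With $\psi(t)=\log(1+e^t)$, the loss and penalty of \citep{hcz} are
\begin{align*}
L(\theta)&=\frac1n\sum_{i=1}^n\bigl[\psi(\eta_i(\theta))-y_i\eta_i(\theta)\bigr],\\
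\cR(\theta)&=\sum_{v,r}\Bigl(\lambda_a\|\bA_{v,r}\|_1+\lambda_b\bigl[\alpha\|\bB_{v,r}\|_1+(1-\alpha)\|\bB_{v,r}\|_F\bigr]\Bigr)+\lambda_\gamma\|\gamma\|_1 ,
\end{align*}
where $\alpha\in[0,1]$ and the three weights are positive. Let $\lambda$ be the largest weight. The pair $(\bC^*,\gamma^*)$ has many factorizations. We take $\theta^*$ to be one of least penalty and set $\cR^*=\cR(\bC^*,\gamma^*)=\cR(\theta^*)$.

The estimator minimizes $F_\tau=L+\tau\cR$ over a set $\Theta\subseteq\mathbb{R}^k$ containing $\theta^*$. This set is arbitrary and may, for example, impose sparsity or closeness to an initial value. The objective displayed in \citep{hcz} is the \emph{averaged} one, $\tau=1$, whereas the last term of \eqref{eq:claim} is the one that arises from the \emph{summed} likelihood, $\tau=1/n$. We treat both.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Key Assumptions}

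\begin{enumerate}
\item[(A1)] \emph{Joint RIP, lower half.} For some $\delta\in[0,1)$, $\|u(\theta)\|_n^2\ge(1-\delta)\err(\theta)^2$ on $\Theta$.
\item[(A2)] \emph{Bounded logits.} For some $M$, $\|\eta(\theta)\|_\infty\le M$ on $\Theta$.
\end{enumerate}
If $\Theta$ imposes sparsity, then (A1) concerns sparse factors only. Condition (A2) is the usual way to keep the logistic loss curved. We put $\rho=\sqrt{1-\delta}$ and $\kappa=\sigma'(M)\in(0,1/4]$.

The penalty acts on the factors, while the error is measured on their products. For the averaged likelihood we need a link between the two.
\begin{enumerate}
\item[(A3)] \emph{Stable factorization.} For some $K$, every $\theta\in\Theta$ is within Euclidean distance $K\err(\theta)$ of some factorization $\theta'$ of $(\bC^*,\gamma^*)$.
\end{enumerate}

\subsection{Consistency of the Estimator}

\begin{theorem}[Consistency]
\label{thm:main}
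Assume (A1) and (A2), and let $\tau\ge0$. With probability at least $1-4^{-k}$, every $\hat\theta\in\Theta$ with $F_\tau(\hat\theta)\le F_\tau(\theta^*)$, and in particular every minimizer, satisfies
\begin{equation}
\label{eq:a}
\err(\hat\theta)\le\frac{8}{\kappa\rho}\sqrt{\frac kn}+\frac1\rho\sqrt{\frac{2\tau\cR^*}{\kappa}} .
\end{equation}
If (A3) also holds, then on the same event, with $m=2R(p+d)+\|\gamma^*\|_0$,
\begin{equation}
\label{eq:b}
\err(\hat\theta)\le\frac{8}{\kappa\rho}\sqrt{\frac kn}+\frac{2\tau K\lambda\sqrt m}{\kappa\rho^2}.
\end{equation}
\end{theorem}

\begin{corollary}[The rate of Huang, Chen and Zhang]
\label{cor:rate}
Let the design be random, with (A1) and (A2) holding with probability at least $1-c_1e^{-c_2n}$. Suppose that either
\begin{enumerate}
\item[(a)] $\tau=1/n$; or
\item[(b)] $\tau=1$, $\lambda\le\lambda_0\sqrt{(\log p)/n}$, (A3) holds, and $\|\gamma^*\|_0\le R(p+d)+q/\log p$.
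\end{enumerate}
Then, with probability at least $1-c_1e^{-c_2n}-4^{-(2R(p+d)+q)}$,
\[
\|\bC(\hat\theta)-\bC^*\|_F+\|\hat\gamma-\gamma^*\|_2\le c\,r_n .
\]
The constant $c$ depends only on $M$ and $\delta$, and in case (b) also on $K$ and $\lambda_0$.
\end{corollary}

\begin{remark}[Bounded designs]
\label{rem:bounded}
The fitted logits need not be constrained. Suppose that (A1) holds, that $\|\eta(\theta^*)\|_\infty\le M-1$, and that $\|\bX_i\|_F^2+\|\bz_i\|_2^2\le H^2$ for all $i$. If the right side of \eqref{eq:a} is less than $1/H$, then $\|\eta(\hat\theta)\|_\infty\le M$ on the event of Theorem~\ref{thm:main}, and the theorem holds without (A2).
\end{remark}

\begin{remark}[Signal strength]
\label{rem:stable}
Let $A_v\in\mathbb{R}^{p\times R}$ and $B_v\in\mathbb{R}^{d\times R}$ have the vectorized factors of view $v$ as columns. Suppose that the $R$-th singular values of all $A_v^*$ and $B_v^*$ are at least $s>0$, and that $\Theta$ lies within distance $s/2$ of $\theta^*$. Suppose also that the errors of the two views do not cancel, that is, $\sum_v\|\bC_v-\bC_v^*\|_F^2\le\mu^2\|\bC(\theta)-\bC^*\|_F^2$ on $\Theta$. Then (A3) holds with $K=\max(1,2\mu/s)$.
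\end{remark}

Theorem~\ref{thm:main} needs neither the upper half of the RIP nor a sample-size condition. It also shows that the factor $\log p$ in \eqref{eq:claim} comes only from the choice of $\lambda$. The restriction on $\gamma^*$ in case (b) is automatic when $q\le R(p+d)$, as in the applications of \citep{hcz}.

\subsection{Further Properties of the Estimator}

The two results below are not used in the main proof. The first concerns computation. Call $\hat\theta$ a \emph{blockwise minimizer} if $F_1$ cannot be lowered by changing just one of $B_1,A_1,B_2,A_2,\gamma$. If alternating minimization of $F_1$ from $\theta^{(0)}$ converges, then by continuity its limit is a blockwise minimizer with $F_1(\hat\theta)\le F_1(\theta^{(0)})$.

\begin{theorem}[Limits of alternating minimization]
\label{thm:alt}
Let $\tau=1$. Assume (A1)--(A3) and the upper RIP bound
\[
\|\eta(\theta)-\eta(\tilde\theta)\|_n^2\le4\bigl(\|\bC(\theta)-\bC(\tilde\theta)\|_F^2+\|\gamma-\tilde\gamma\|_2^2\bigr)
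\qquad(\theta,\tilde\theta\in\mathbb{R}^k).
\]
There is $b=b(M,\delta,K)>0$ such that the following holds with probability at least $1-2\cdot4^{-k}$. If $\err(\theta^{(0)})+\cR(\theta^{(0)})+k/n\le b$, then every blockwise minimizer $\hat\theta\in\Theta$ with $F_1(\hat\theta)\le F_1(\theta^{(0)})$ satisfies \eqref{eq:b} with $12$ in place of $8$.
\end{theorem}

Since $\cR(\theta^{(0)})\le\lambda\sqrt k\,\|\theta^{(0)}\|_2$, the smallness condition asks for a good initial value and a large sample, as \citep{hcz} does. The second result explains the differences between Corollary~\ref{cor:rate} and \eqref{eq:claim}.

\begin{proposition}[Counterexamples]
\label{prop:examples}
Let all design entries be independent uniform signs. Take $R=1$, $\alpha=1$, $p\ge3$ and all weights equal to $\sqrt{(\log p)/n}$, and let $\hat\theta$ minimize $F_\tau$ over $\mathbb{R}^k$. Let $\bE$ be the indicator of one voxel. As $n\to\infty$ with the dimensions fixed, each of the following holds with probability at least $1-4^{-k}-o(1)$.
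\begin{enumerate}
\item[(i)] If $\tau\in\{1,1/n\}$, $q=1$ and $(\bC^*,\gamma^*)=(\bE,0)$, then $\err(\hat\theta)\le c\,r_n/\sqrt{\log p}$ with $c$ absolute.
\item[(ii)] If $\tau=1$ and $(\bC^*,\gamma^*)=(n^{-2/5}\bE,0)$, then $\err(\hat\theta)\ge n^{-2/5}/2$, although $r_n=O(n^{-1/2})$.
\item[(iii)] If $\tau=1$, $q\ge(p+d)\log p$, $\gamma^*=(1/q,\dots,1/q)$ and $\bC^*$ is any fixed tensor of the model with $\|\bC^*\|_1\le1$, then $\err(\hat\theta)\ge\frac12(\sqrt{\log p}-14)\,r_n$.
\end{enumerate}
\end{proposition}

These designs satisfy the RIP on all tensors with probability tending to one. Part (i) thus rules out the lower estimate in \eqref{eq:claim} with a dimension-free constant. Parts (ii) and (iii) show that neither (A3) nor the restriction on $\gamma^*$ can be deleted from case (b).

\section{Discussion and Conclusion}
\label{sec:discussion}

The noise bound uses one structural fact, that the logits are quadratic in $k$ parameters. The proof therefore applies unchanged to other shifts, more views and tensors of any order. Its limits are that (A3) must be checked for the signal at hand, and that the guarantees are statistical. We do not prove that the alternating iteration converges in $\Theta$, or that a particular initialization is accurate.

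\appendix
\section*{Supplementary Material}

\section{Proof of the Consistency Theorem}
\label{sec:mainproof}

Let $\varepsilon_i=y_i-\sigma(\eta_i(\theta^*))$ and $\nu=4\sqrt{k/n}$. The $\varepsilon_i$ are independent and centered, and each lies in an interval of length one. Hoeffding's inequality \citep{hoeffding} therefore gives $\Pr(\langle\varepsilon,a\rangle^2>t)\le2e^{-2t}$ for every unit vector $a$. Integrating against $kt^{k-1}\,dt$ and rescaling,
\begin{equation}
\label{eq:moment}
\E\langle\varepsilon,a\rangle^{2k}\le2\,\frac{k!}{2^k}\,\|a\|_2^{2k}\le2\,(k/2)^k\|a\|_2^{2k}\qquad(a\in\mathbb{R}^n).
\end{equation}

\begin{lemma}
\label{lem:noise}
Let the coordinates of $f:\mathbb{R}^k\to\mathbb{R}^n$ be polynomials of degree at most two. With probability at least $1-4^{-k}$,
\[
|\langle\varepsilon,f(\theta)\rangle_n|\le\nu\,\|f(\theta)\|_n\qquad\text{for all }\theta\in\mathbb{R}^k .
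\]
\end{lemma}

\begin{proof}
The quantity $Z_\theta=\langle\varepsilon,f(\theta)\rangle^k$ is a polynomial in $\theta$ of degree at most $2k$, whose coefficients are functions of $y\in\{0,1\}^n$. There are $\binom{3k}{k}\le8^k/2$ coefficients. Hence all the $Z_\theta$ lie in one space of functions of $y$, of dimension $N\le8^k/2$.

Every value of $y$ has positive probability, so $\E[\phi\phi']$ is an inner product on this space. Choose an orthonormal basis $\phi_1,\dots,\phi_N$ and put $W=\sum_j\phi_j^2$. Since $\E W=N$, Markov's inequality gives $W\le32^k/2$ with probability at least $1-4^{-k}$. On this event, expand $Z_\theta=\sum_jc_j(\theta)\phi_j$. By Cauchy--Schwarz and \eqref{eq:moment},
\[
\langle\varepsilon,f(\theta)\rangle^{2k}=Z_\theta^2\le W\sum_jc_j(\theta)^2=W\,\E Z_\theta^2\le(16k)^k\|f(\theta)\|_2^{2k}
\]
for every $\theta$. Take $2k$-th roots and divide by $n$.
\end{proof}

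\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:noise} for $f=u$, and put $x=\|u(\hat\theta)\|_n$. By (A1), $\err(\hat\theta)\le x/\rho$. We have $\psi'=\sigma$, and $\psi''\ge\kappa$ on $[-M,M]$. So (A2) and Taylor's formula in each logit give
\begin{equation}
\label{eq:taylor}
L(\hat\theta)-L(\theta^*)\ge\frac\kappa2x^2-\langle\varepsilon,u(\hat\theta)\rangle_n\ge\frac\kappa2x^2-\nu x .
\end{equation}
Since $F_\tau(\hat\theta)\le F_\tau(\theta^*)$, it follows that
\begin{equation}
\label{eq:basic}
\frac\kappa2x^2\le\nu x+\tau\bigl(\cR^*-\cR(\hat\theta)\bigr).
\end{equation}
Dropping $\cR(\hat\theta)\ge0$ and solving for $x$ gives $x\le2\nu/\kappa+\sqrt{2\tau\cR^*/\kappa}$, which proves \eqref{eq:a}.

For \eqref{eq:b}, let $\theta'$ be the factorization that (A3) assigns to $\hat\theta$. Its covariate part is $\gamma^*$, so coordinates of $\gamma$ outside the support of $\gamma^*$ contribute at most zero to $\cR(\theta')-\cR(\hat\theta)$. The triangle and Cauchy--Schwarz inequalities on the other $m$ coordinates give
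\begin{equation}
\label{eq:penalty}
\cR^*-\cR(\hat\theta)\le\cR(\theta')-\cR(\hat\theta)\le\lambda\sqrt m\,\|\theta'-\hat\theta\|_2\le\Lambda x,
\qquad\Lambda=K\lambda\sqrt m/\rho .
\end{equation}
Now \eqref{eq:basic} gives $x\le2(\nu+\tau\Lambda)/\kappa$, which proves \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The left side is at most $\sqrt2\err(\hat\theta)$, and $k\le3R(p+d)\log p+q$. In case (a) use \eqref{eq:a}. In case (b) use \eqref{eq:b} and $m\log p\le3R(p+d)\log p+q$. Then add the probability that the design violates (A1) or (A2).
\end{proof}

\section{Proofs of the Complementary Results}

We keep the notation $x$ and $\Lambda$, write $\hat u=u(\hat\theta)$, and work on the event of Lemma~\ref{lem:noise} for $f=u$. Since $\psi''\le1/4$, on this event we also have
\begin{equation}
\label{eq:upper}
L(\theta)-L(\theta^*)\le\tfrac18\|u(\theta)\|_n^2+\nu\|u(\theta)\|_n\qquad(\theta\in\mathbb{R}^k).
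\end{equation}

\begin{proof}[Proof of Remark~\ref{rem:bounded}]
We use the usual localization by convexity \citep{bvdg}. Suppose that $\|\hat u\|_\infty>1$, and let $t=1/\|\hat u\|_\infty$. The loss is convex in the logits, so its value at $\eta(\theta^*)+t\hat u$ exceeds $L(\theta^*)$ by at most $t(L(\hat\theta)-L(\theta^*))\le\tau\cR^*$. These logits lie in $[-M,M]$, and the noise bound is homogeneous. The argument for \eqref{eq:a} therefore gives $tx/\rho<1/H$. But $1=t\|\hat u\|_\infty\le tH\err(\hat\theta)\le tHx/\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:stable}]
Fix a view and drop its index. A rearrangement of entries turns $\sum_r\bA_r\otimes\bB_r$ into $AB^\top$. Let $A'$ be the orthogonal projection of $A$ onto the column space of $A^*$. Then $\|A'-A^*\|_F\le s/2$, so $A'$ and $B$ both have $R$-th singular value at least $s/2$. In particular $A'$ has the same column space as $A^*$, and $A^*(B^*)^\top=A'(B')^\top$ for some $B'$. In the identity
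\[
AB^\top-A^*(B^*)^\top=(A-A')B^\top+A'(B-B')^\top ,
\]
the two terms on the right are orthogonal. The squared norm of the left side is thus at least $(s/2)^2(\|A-A'\|_F^2+\|B-B'\|_F^2)$. Sum over the views and take $\gamma'=\gamma^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
As in \citep{lw}, we test first-order optimality in the direction of the truth. Apply Lemma~\ref{lem:noise} also to the quadratic map $h\mapsto(\langle\bX_i,\bC(h)\rangle)_{i\le n}$. By \eqref{eq:taylor}, \eqref{eq:upper} and $\|u(\theta^{(0)})\|_n\le2b$,
\[
\frac\kappa2x^2-\nu x\le F_1(\theta^{(0)})-L(\theta^*)\le\frac{b^2}2+2\nu b+b .
\]
Since $\nu\le4\sqrt b$, a small enough $b=b(M,\delta,K)$ forces $K^2x/\rho^2\le2\kappa$.

Take $\theta'$ from (A3), and put $h=\theta'-\hat\theta$ and $w=(\langle\bX_i,\bC(h)\rangle)_{i\le n}$. The upper RIP bound and $\|\bA\otimes\bB\|_F\le(\|\bA\|_F^2+\|\bB\|_F^2)/2$ give
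\[
\|w\|_n\le2\|\bC(h)\|_F\le\|h\|_2^2\le K^2x^2/\rho^2\le2\kappa x\le x/2 .
\]
As $\eta$ is quadratic and $\eta(\theta')=\eta(\theta^*)$, its derivative at $\hat\theta$ in the direction $h$ is $-(\hat u+w)$. Let $g=\sigma(\eta(\hat\theta))-\sigma(\eta(\theta^*))$. By (A2), $\langle g,\hat u\rangle_n\ge\kappa x^2$, and also $\|g\|_n\le x/4$. The penalty is convex and is a sum over the five blocks. Adding their first-order conditions and using \eqref{eq:penalty} therefore yields
\[
0\le\langle\nabla L(\hat\theta),h\rangle+\cR(\theta')-\cR(\hat\theta)\le-\langle g-\varepsilon,\hat u+w\rangle_n+\Lambda x .
\]
Consequently
\[
\kappa x^2\le\frac x4\|w\|_n+\nu(x+\|w\|_n)+\Lambda x\le\frac\kappa2x^2+\Bigl(\frac32\nu+\Lambda\Bigr)x .
\]
Thus $x\le(3\nu+2\Lambda)/\kappa$, and (A1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
By the law of large numbers, with probability $1-o(1)$ the empirical second-moment matrix of the design has all its eigenvalues in $[1/2,3/2]$. Then (A1) holds on $\mathbb{R}^k$ with $\delta=1/2$, and $\|u(\theta)\|_n\le2\err(\theta)$. In each case the true logits lie in $[-2,2]$ and $\cR^*\to0$. Remark~\ref{rem:bounded}, with $M=3$ and $H^2=pd+q$, shows that \eqref{eq:a}, \eqref{eq:taylor} and \eqref{eq:basic} hold for large $n$. Moreover $\cR(\theta)=\lambda\|\theta\|_1$ and $\|\bC(\theta)\|_F\le\sum_v\|\bA_{v,1}\|_1\|\bB_{v,1}\|_1\le\|\theta\|_1^2/4$, so
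\begin{equation}
\label{eq:root}
\cR(\theta)\ge2\lambda\|\bC(\theta)\|_F^{1/2}.
\end{equation}

(i) Here $\cR^*=2\lambda$, and \eqref{eq:root} gives $\cR^*-\cR(\hat\theta)\le2\lambda(1-\|\bC(\hat\theta)\|_F^{1/2})\le2\lambda\err(\hat\theta)$. By \eqref{eq:basic}, $\err(\hat\theta)$ is at most an absolute multiple of $\nu+\lambda\le5\sqrt{k/n}$. Finally, $k\le3(p+d)$.

(ii) Let $t=n^{-2/5}$ and suppose that $\err(\hat\theta)<t/2$. Then $\|\bC(\hat\theta)\|_F>t/2$, so \eqref{eq:root} and \eqref{eq:taylor} give
\[
F_1(\hat\theta)-L(\theta^*)\ge\lambda\sqrt{2t}-\frac{\nu^2}{2\kappa}\ge n^{-7/10}-O(n^{-1}).
\]
On the other hand $\|u(0)\|_n=t$, so \eqref{eq:upper} gives $F_1(0)-L(\theta^*)=O(n^{-4/5})$. For large $n$ this contradicts the minimality of $\hat\theta$.

(iii) By \eqref{eq:a}, every coordinate of $\hat\gamma$ is positive for large $n$. Let $a=q^{-1/2}(1,\dots,1)$ and $w=(\langle\bz_i,a\rangle)_{i\le n}$. Then $w$ is the value of $u$ obtained by adding $a$ to $\gamma^*$, so $\|w\|_n\le2$ and the noise bound applies to $w$. Stationarity in $\gamma$ along $a$ gives
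\[
\lambda\sqrt q=\langle y-\sigma(\eta(\hat\theta)),w\rangle_n\le(\nu+x/4)\|w\|_n\le2\nu+\err(\hat\theta).
\]
Since $k\le3q$, we obtain $\err(\hat\theta)\ge(\sqrt{\log p}-14)\sqrt{q/n}$. For large $n$ we also have $r_n\le2\sqrt{q/n}$, and the claim follows.
\end{proof}

\end{document}
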